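# Online Inverse Optimization without Strong Convexity: The Computational Price of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inverse optimization predicts the choices of a decision maker from a stream of (signal, noisy decision) pairs. Known regret bounds for the squared distance loss rely on a strongly convex objective, which excludes linear costs. We study linear costs on totally unimodular programs with $n$ variables, integer data, capacities at most $U$, and noise uniform on $[-\sigma,\sigma]$ in each coordinate. We give an algorithm that runs in polynomial time per round and makes $(nU)^{O(\sigma)}$ wrong predictions over an unlimited horizon, with no margin assumption. We then show that a dependence exponential in a power of $\sigma$ is unavoidable. Under the subexponential Learning with Errors assumption, every learner with running time at most $\exp(\sigma^{\gamma})$, for a constant $\gamma>0$, has regret at least $nT/5$ on some $0/1$ program. With exact observations, a quadratic term in the objective, or unlimited computation, the same programs are easy to learn.

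## 1 Introduction

An organization that serves customers or operates a network needs to anticipate decisions whose objective it cannot see. What it can see is the circumstance of each decision and an imprecise record of the outcome. Dong, Chen and Zeng [1] cast this task as online learning with the squared distance loss. They proved an $O(\sqrt T)$ regret bound under strong convexity and a further condition on the solution map. They also identified objectives that are not strongly convex as a major difficulty, and their own transshipment experiment has linear arc costs.

It has been unclear whether this difficulty is real. Without curvature, an arbitrarily small change of the cost can move the optimal decision far. This is harmless when observations are exact, because each wrong prediction yields a cutting plane. Noise is also harmless for a single binary decision, where the task amounts to learning a noisy halfspace. One might therefore expect noise to cost only a polynomial factor, at least for well-conditioned constraints. We show that it does not, and we give an algorithm that is polynomial at every fixed noise level.

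**Related work** Aswani, Shen and Siddiq [2] proved that minimizing the squared distance loss is NP-hard. Their proof fits a trilinear parametrization to arbitrary data, so it does not address prediction in a correctly specified linear model.

For linear objectives, a line of work starting with [3] bounds the regret in *objective value* [4], and the optimal bound for exact observations is now attained in polynomial time [5, 6]. A small gap in objective value does not imply an accurate decision. Finite mistake bounds are known for exact observations [7, 8], and [9] allows a limited number of corrupted rounds on M-convex sets. Here every round is noisy. Li, Wu and Mao [10] treat noisy linear programs by adding a strongly convex regularizer, and their bound retains a regularization error.

Halfspaces can be learned in polynomial time under random label noise without a margin [11]. Statistical query lower bounds are known for multiclass label noise [12], which differs from the unbiased additive noise considered here.

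Our algorithm combines variable fixing in the style of Tardos [13] with an estimator of the kind developed for lossy population recovery [14, 15, 16]. Our lower bound uses several earlier ideas:

- lattice decryption by quadratic threshold functions [17];
- the difficulty of locating the first nonzero entry of a string by low-degree tests [18];
- dual polynomials for OR and bounded indistinguishability [19, 20];
- the probing model and its relation to noisy leakage [21, 22].

The circuit compilers of [21] do not apply directly. They need fresh hidden randomness, and a decision maker with a fixed cost vector has none.

**Our contributions** Theorem 3.3 gives a mistake bound of $(nU)^{O(\sigma)}$ for all totally unimodular programs, with arbitrary real costs and adversarial signals. Theorem 3.4 gives a conditional lower bound of $\exp(\sigma^{\Omega(1)})$ on the running time of any learner that predicts nontrivially. It holds for i.i.d. data and binary decisions, with every variable observed. To our knowledge, these are the first margin-free polynomial-time guarantee and the first hardness result for predicting noisy solutions of this class.

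## 2 Problem setting

### 2.1 Decision making problem

The decision maker has a fixed cost vector $c^*\in\mathbb R^n$, where $n\ge2$. Given a signal $u=(b,\bar x)$, she solves

$$\min_x\ c^{*T}x\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le\bar x. \tag{DMP}$$

**Assumption 2.1.** The matrix $A$ is totally unimodular. Every signal is integral, has capacities $\bar x_j\le U$ for a known integer $U\ge1$, and gives DMP a unique optimal solution.

The optimal solution is then integral. No gap between the best and second-best solutions is assumed.

### 2.2 Inverse optimization and online setting

The learner knows $A$ and a noise level $\sigma\ge1$. In round $t$ it receives $u_t$, predicts $\hat x_t\in\mathbb R^n$, and observes

$$y_t=x_t^*+\epsilon_t .$$

Here $x_t^*$ solves DMP. The coordinates of $\epsilon_t$ are uniform on $[-\sigma,\sigma]$ and independent of each other, of $u_t$ and of the past. Uniform noise is also the model used in the experiments of [1]. The prediction need not come from a single estimated cost vector. A round is a *mistake* if $\hat x_t\ne x_t^*$.

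## 3 Learning the parameters

### 3.1 The loss function

We use the squared distance loss and compare with the true cost vector:

$$R_T=\mathbb E\sum_{t\le T}\big(\|y_t-\hat x_t\|^2-\|y_t-x_t^*\|^2\big)=\mathbb E\sum_{t\le T}\|\hat x_t-x_t^*\|^2 .$$

The expected regret against the best cost vector in hindsight, as in [1], is at least $R_T$.

**Remark 3.1.** Three standard arguments serve as benchmarks. Take $U=1$.

(i) *Exact observations.* The ellipsoid method makes polynomially many mistakes in polynomial time; compare [7].

(ii) *Curvature.* Add $\frac\lambda2\|x\|^2$ to the objective, and let $\hat x$ be optimal for a cost $c$. Then $(c-c^*)^T(x^*-\hat x)\ge\lambda\|x^*-\hat x\|^2$. Gradient descent with direction $y_t-\hat x_t$, the update of [10], therefore has regret $O(\|c^*\|\sigma\sqrt{nT}/\lambda)$.

(iii) *Unlimited computation.* Cost vectors induce $2^{O(n^2)}$ sign patterns on $\{0,\pm1\}^n$. Predict the coordinatewise majority of the patterns that are still consistent. A wrong coordinate is exposed with probability $1/(2\sigma)$, which halves the candidates. Hence $R_T=O(\sigma n^3)$.

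### 3.2 Online cutting plane updates

The learner maintains an ellipsoid $\{\hat c+Lv:\|v\|\le1\}$, with $L$ invertible, and the $2n$ trial costs

$$\mathcal T=\{\hat c\pm Le_j/(2n):j\in[n]\}.$$

It builds its prediction one coordinate at a time.

> **Algorithm 1: Prediction by variable fixing**
>
> Start with $J=\emptyset$. For $k=1,\dots,n$:
>
> 1. Let $P_k$ be the orthogonal projector onto $\{z:Az=0,\ z_J=0\}$. Let $w_k$ be the largest absolute entry of $L^TP_k$. Put $W_k=L^TP_k/w_k$, or $W_k=0$ if $w_k=0$.
> 2. Choose $c^k\in\mathcal T$ maximizing $\|P_kc^k\|$.
> 3. Solve DMP with cost $c^k$ and the extra constraints $x_J=\hat x_J$. Obtain an optimal vertex $x^k$ and an optimal reduced cost vector $\tilde c=c^k-A^Tp$.
> 4. Choose $i_k\notin J$ maximizing $|\tilde c_{i_k}|$. Set $\hat x_{i_k}=x^k_{i_k}$ and add $i_k$ to $J$.

Each of these programs is feasible and integral, so $\hat x$ is a feasible integer decision. The first wrong stage supplies a cut with a margin.

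**Lemma 3.1.** *Let $k$ be the first stage with $\hat x_{i_k}\ne x^*_{i_k}$. For every cost $c$ under which $x^*$ is optimal,*

$$\big\langle L^{-1}(c^k-c),\ W_k(x^*-x^k)\big\rangle\ge\frac1{2n^{3/2}} .$$

The learner does not know which stage was the first wrong one, so it must estimate this event. Put $\mu=1/(2\sigma)$.

**Lemma 3.2.** *For each integer $D\ge1$ there is an explicit function $v:\mathbb Z_{\ge0}\to[-3^D,3^D]$ such that, for all integers $d\ge0$,*

$$\big|\mathbb E\,v(\mathrm{Bin}(d,\mu))-\mathbf 1[d=0]\big|\le(1-\mu)^D .$$

Bounds of this type are due to [14, 15, 16]. A short proof is included for completeness.

Take $D=\lceil2\sigma\ln(40n^5U)\rceil$. After observing $y$, define

$$r_j=\mathbf 1\big[\,|y_j-\hat x_j|-\sigma\in(0,1]+2\sigma\mathbb Z_{\ge0}\big],\qquad \psi_j=2\sigma\,\mathrm{round}\Big(\frac{y_j-\hat x_j}{2\sigma}\Big).$$

For each stage $k$, put $v_k=v(r_{i_1}+\dots+r_{i_{k-1}})$ and $\hat e_k=v_kr_{i_k}/\mu$, and set

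$$\hat z^k_j=\begin{cases}0&j\in\{i_1,\dots,i_{k-1}\},\\ v_k\psi_j&j=i_k,\\ \hat e_k\,(y_j-x^k_j)&\text{otherwise.}\end{cases}$$

> **Algorithm 2: Online learning of a linear cost**
>
> Start from the ball of radius $(n+1)!\,U^n$ about the origin. Repeat the following epoch.
>
> 1. Set $S(c)=0\in\mathbb R$ and $\xi(c)=0\in\mathbb R^n$ for every $c\in\mathcal T$.
> 2. In each round, predict by Algorithm 1. For every $k$, add $\hat e_k$ to $S(c^k)$ and $W_k\hat z^k$ to $\xi(c^k)$.
> 3. End the epoch after $N$ rounds in which some $r_j=1$. Choose $c^\circ\in\mathcal T$ maximizing $S$. Perform an ellipsoid update with the cut $\{c:\langle L^{-1}(c^\circ-c),\xi(c^\circ)\rangle\ge0\}$.

### 3.3 Theoretical analysis

**Theorem 3.3 (Mistake bound).** *Suppose Assumption 2.1 holds. Let $\delta\in(0,1]$ and $N=\lceil(nU)^{C\sigma}\ln(2/\delta)\rceil$, where $C$ is a sufficiently large absolute constant. For any adaptively chosen signals, with probability at least $1-\delta$, Algorithm 2 makes at most*

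$$(nU)^{O(\sigma)}\ln(2/\delta)$$

*mistakes in total. Each round solves $n$ linear programs and uses a further number of arithmetic operations polynomial in the size of $A$, $\sigma$ and $\log U$. Taking $\delta=1/T$ gives $R_T\le(nU)^{O(\sigma)}\ln(2T)$.*

The lower bound uses the subexponential form of Regev's Learning with Errors (LWE) assumption [23]. Let $\chi_d$ be the discrete Gaussian of width $2\sqrt d$, truncated to $[-d,d]$.

**Assumption 3.1 (Subexponential LWE).** There is $\varepsilon>0$ such that the following holds for all large $d$, with $Q=\lfloor d^\varepsilon\rfloor$ and $q=2^Q$. Let $s\in\mathbb Z_q^d$ be uniform. No circuit of size $2^Q$ distinguishes independent samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform and $e\sim\chi_d$, from uniform samples with advantage $2^{-Q}$.

In computational statements, observations are read to finite precision.

**Theorem 3.4 (Lower bound).** *Under Assumption 3.1 there is $\gamma>0$ with the following property. For all sufficiently large $\sigma$ and all $n\ge10\sigma$, there is a totally unimodular matrix $A$ with $n$ columns such that every randomized learner whose total running time over $T$ rounds is at most $\exp(\sigma^\gamma)$ has*

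$$R_T\ge nT/5$$

*for some cost vector and some i.i.d. signal distribution satisfying Assumption 2.1 with $U=1$. The costs have $\sigma^{O(1)}$ bits each. The statement also holds for independent Gaussian noise of standard deviation $\sigma$.*

For comparison, predicting $1/2$ in every coordinate has regret $nT/4$.

**Corollary 3.4.1.** *Under Assumption 3.1, no polynomial-time learner has regret $\mathrm{poly}(n,\sigma)\,T^{1-\alpha}$ for a constant $\alpha>0$, even when $U=1$ and $\sigma$ is polylogarithmic in $n$.*

**Remark 3.2.** In a general linear program one could hide a computation in exponentially small variables. That is impossible here, since every variable is binary and is observed without bias.

The proof of Theorem 3.4 instead makes DMP evaluate a chain of threshold gates that decrypts the signal. Each layer decrypts on its own only with small probability, and otherwise receives its key from the preceding layer. Knowing where the chain starts would leak information about the costs. We randomize the chain so that any few variables are independent of whether a given layer could have started it. This is the same kind of event, "no earlier deviation", that Lemma 3.2 estimates at exponential cost.

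## 4 Applications to learning problems in IOP

### 4.1 Learning consumer behavior

A consumer selects products to maximize an additive net utility. Some products require others, which gives constraints $x_i\le x_j$, and the signal forces or forbids certain purchases. This is the maximum closure problem [24].

The hard instances of Theorem 3.4 have exactly this form once slack variables are removed. Withholding the slacks cannot help the learner. Such a consumer's purchases are therefore hard to predict from noisy records, although they are easy to predict from exact ones.

### 4.2 Learning the transportation cost

The transshipment model of [1] has a totally unimodular constraint matrix. Suppose its production and transportation costs are linear, and its demands and capacities are polynomially bounded integers. Theorem 3.3 then gives polynomially many mistakes at every fixed noise level. This includes noise far too large to be removed by rounding, and routes whose costs are arbitrarily close. The same applies to shortest paths and assignments.

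What matters is the ratio of the noise to the granularity of the data. Dividing the signals in Theorem 3.4 by $4\sigma$ gives hard totally unimodular programs with noise uniform on $[-\frac14,\frac14]$, the distribution used in [1]. The regret is then at least $nT/(80\sigma^2)$.

## 5 Conclusions and final remarks

Strong convexity does computational work in inverse optimization with noisy data. Without it, totally unimodular programs are learnable in polynomial time at each fixed level of uniform noise, but under LWE the cost grows exponentially in a power of that level.

Two gaps remain. The exponents $\sigma^\gamma$ and $\sigma\log n$ do not match. The hard matrices are also built from transposes of node–arc incidence matrices, so a bound polynomial in $\sigma$ for primal network flows is not excluded.

# Supplementary material

## A Omitted mathematical reformulations

A *quadratic threshold circuit* has binary inputs and a sequence of gates. Each gate equals $\mathbf 1[p>0]$ for an integer polynomial $p$ of degree at most two in the inputs and earlier gates. Inputs and gates are called *wires*.

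**Lemma A.1.** *Every quadratic threshold circuit can be represented by an instance of DMP of polynomial size, with all capacities equal to one, such that:*

1. *$A$ is totally unimodular and depends only on the numbers of inputs and gates.*
2. *The vector $b$ consists of the input bits, their complements and zeros. The cost vector depends only on the circuit.*
3. *For every input the optimum is unique. Each wire is one of its coordinates, and each coordinate is a fixed function of at most four wires.*

*Proof.* Add a gate for the product of each pair of wires, so that all gates become linear threshold gates. Represent each wire $w$ by two *rails*, $w$ and $\bar w=1-w$. The complement of a linear threshold gate is again such a gate. By adding multiples of $w+\bar w-1$, write each non-input rail as

$$g=\mathbf 1\Big[\sum_w a_w w>\tau\Big].$$

The sum runs over the rails of earlier wires, the $a_w$ are positive integers, and $\tau\in\mathbb Z+\frac12$.

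Introduce a variable $x_g$ for each rail, and fix the input rails by equalities. For each non-input rail $g$ and each $w$ in its sum, introduce a variable $x_{g,w}$ with

$$x_{g,w}\le x_g,\qquad x_{g,w}\le x_w.$$

Every row has at most one $+1$ and at most one $-1$, so the matrix is totally unimodular. Adding slack variables preserves this.

Put $\phi_g=\tau x_g-\sum_wa_wx_{g,w}$. Given binary earlier rails, the unique feasible binary minimizer of $\phi_g$ has $x_g$ equal to the gate value and $x_{g,w}=x_gx_w$. Every other binary choice costs at least $1/2$ more.

Number the non-input rails in order. Let $\Phi$ bound the range of every $\phi_g$, and minimize $\sum_g(2\Phi+2)^{-g}\phi_g$. A binary feasible point that first deviates at $g$ loses at least $\frac12(2\Phi+2)^{-g}$ there. It recovers at most $\frac{\Phi}{2\Phi+1}(2\Phi+2)^{-g}$ later. Since the polytope is integral, the circuit's evaluation is the unique optimum.

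Each variable, including each slack, depends on at most two rails, and hence on at most four original wires. ∎

## B Omitted proofs

### B.1 Proof of Lemma 3.1

Let $z=x^*-x^k$, and let $J$ be the set fixed before stage $k$. Both points are feasible at that stage, so $P_kz=z\neq0$ and $w_k>0$. The inner product in the lemma equals $(c^k-c)^Tz/w_k$, and $c^Tz\le0$.

For $j\notin J$, complementary slackness gives $x^k_j=0$ if $\tilde c_j>0$, and $x^k_j=\bar x_j$ if $\tilde c_j<0$. Thus $\tilde c_jz_j\ge0$. Since $|z_{i_k}|\ge1$,

$$(c^k)^Tz=\sum_{j\notin J}\tilde c_jz_j\ge|\tilde c_{i_k}|\ge\frac{\|P_kc^k\|}{\sqrt n}.$$

The last step holds because $P_k$ annihilates the rows of $A$ and the coordinate vectors in $J$.

Some $j$ has $\|P_kLe_j\|\ge w_k$. The triangle inequality for the two trial costs $\hat c\pm Le_j/(2n)$ then gives $\|P_kc^k\|\ge w_k/(2n)$. ∎

### B.2 Proof of Lemma 3.2

Put $\rho=1-\mu$ and $h(z)=\rho^2-\rho(1+\rho)z$. Define $v$ by

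$$V(z)=\sum_rv(r)z^r=(1-\rho^2)\sum_{j=0}^{D-1}h(z)^j .$$

The absolute coefficients of $h$ sum to at most $3$, so $|v(r)|\le3^D$. For $z=\mu s/(1-\rho s)$,

$$h(z)=\rho\,\frac{\rho-s}{1-\rho s},\qquad 1-h(z)=\frac{1-\rho^2}{1-\rho s}.$$

Using $\sum_d\binom dr\mu^r\rho^{d-r}s^d=z^r/(1-\rho s)$, we obtain

$$\sum_{d\ge0}s^d\,\mathbb E\,v(\mathrm{Bin}(d,\mu))=\frac{V(z)}{1-\rho s}=1-\Big(\rho\,\frac{\rho-s}{1-\rho s}\Big)^D .$$

The last power is analytic on the closed unit disc and has modulus $\rho^D$ on its boundary. Cauchy's estimate bounds each of its coefficients by $\rho^D$. ∎

### B.3 Proof of Theorem 3.3

**A ball of correct costs.** Consider the inequalities $c^Tz\ge1$ for all $z\in\{-U,\dots,U\}^n$ with $c^{*T}z>0$. A multiple of $c^*$ satisfies them. By Cramer's rule, so does a vector with entries of absolute value at most $n!\,U^n$.

Let $\mathcal C$ be the ball of radius $1/(2nU)$ about that vector. It lies in the initial ellipsoid. Every $c\in\mathcal C$ has $c^Tz>0$ for all these $z$, and so makes every $x_t^*$ optimal.

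**One round.** Condition on the past and the signal, and put $d_j=x_j^*-\hat x_j$. If $d_j=0$, then $r_j=\psi_j=0$ almost surely.

If $d_j\ge1$, then $y_j-\hat x_j>-\sigma$, and $y_j-\hat x_j-\sigma$ is uniform on $[d_j-2\sigma,d_j]$. This interval meets $(0,1]+2\sigma\mathbb Z_{\ge0}$ in a set of length one. Hence $\Pr(r_j=1)=\mu$. The case $d_j\le-1$ is symmetric. In all cases $\mathbb E\psi_j=d_j$, since rounding after a uniform shift over one period is unbiased.

It follows that rounds without a mistake change nothing. In general, independence across coordinates gives

$$\mathbb E\hat e_k=\mathbb E[v_k]\,\mathbf 1[d_{i_k}\ne0],\qquad \mathbb E\hat z^k=\mathbb E[\hat e_k]\,z^k,$$

where $z^k$ is $x^*-x^k$ with coordinates $i_1,\dots,i_{k-1}$ set to zero. By Lemma 3.2, $\mathbb E\hat e_k$ is within $1/(40n^5U)$ of the indicator that $k$ is the first wrong stage.

For a mistake with first wrong stage $k$, define the *ideal increment* to be $(1,W_k(x^*-x^k))$ at the trial cost $c^k$, and zero at the others. Put $\zeta=1/(20n^3)$. The entries of each $W_k$ lie in $[-1,1]$, and $\|z^k\|_\infty\le U$. Each coordinate of the actual increment of $(S,\xi)$ therefore has mean within

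$$\frac{n^2U}{40n^5U}=\frac\zeta2$$

of the ideal one. Its absolute value is at most $H=3^D\,\mathrm{poly}(n,U,\sigma)=(nU)^{O(\sigma)}$.

**One epoch.** Whether a round is a mistake is determined before its noise is drawn. We can therefore apply Azuma's inequality along the mistakes of the epoch. Except with probability

$$4n(n+1)\sum_{m\ge N}\exp\big(-\zeta^2m/(8H^2)\big),$$

for every $m\ge N$ all coordinates of $(S,\xi)$ after the $m$th mistake are within $\zeta m$ of their ideal sums.

Each mistake produces some $r_j=1$ with probability at least $\mu$. So the epoch has at most $\lceil2N/\mu\rceil$ mistakes, except with probability $e^{-N/4}$. Call the epoch *good* if neither exception occurs.

Suppose a good epoch ends after $m\ge N$ mistakes, and its ellipsoid contains $\mathcal C$. The ideal count of $c^\circ$ is at least $m/(2n)-2\zeta m\ge m/(4n)$. For $c\in\mathcal C$ we have $\|L^{-1}(c^\circ-c)\|\le2$, so Lemma 3.1 gives

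$$\langle L^{-1}(c^\circ-c),\xi(c^\circ)\rangle\ge\frac m{8n^{5/2}}-2\sqrt n\,\zeta m>0 .$$

The cut is thus nontrivial and retains $\mathcal C$.

**Counting epochs.** In coordinates where the ellipsoid is the unit ball, the cut passes within $1/(2n)$ of the center. The shallow-cut update encloses the retained part in an ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/n)}$, also under rounding to polynomially many bits [25, Section 3.3].

Comparing with the volume of $\mathcal C$, at most $E=O(n^3\log(nU))$ such updates can occur. For large $C$, each epoch is bad with conditional probability at most $\delta/(E+1)$. With probability at least $1-\delta$, there are therefore at most $(E+1)\lceil2N/\mu\rceil$ mistakes. Each contributes at most $nU^2$ to the regret. ∎

### B.4 Proof of Theorem 3.4

Let $\kappa$ be a large integer. Put $d=\lceil(5\kappa^2)^{1/\varepsilon}\rceil$, and take $Q\ge5\kappa^2$ and $q=2^Q$ from Assumption 3.1. Set

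$$m=4\kappa+1,\quad h=8\kappa,\quad R=2\kappa(dQ+1),\quad K=\kappa(R+1),\quad M=2000R^2h^2 .$$

These parameters are all polynomial in $\kappa$.

Assumption 3.1 gives a subexponentially secure one-way function. By [26] there is then a polynomial-time generator

$$G:\{0,1\}^\kappa\to\{0,1\}^{2M+m\kappa}$$

whose output no circuit of size $2^{\kappa^{\varepsilon'}}$ distinguishes from uniform with advantage $2^{-\kappa^{\varepsilon'}}$. Here $\varepsilon'\in(0,1)$ is a constant.

#### Step 1. A threshold gate that sometimes decrypts

Plaintexts are integers $0\le p<P$, where $P=(M+1)2^{m\kappa}$. Let $\Delta=4d$. For large $\kappa$ we have $\Delta P\le q/2$. To encrypt $p$ under a secret $s\in\mathbb Z_q^d$, draw a uniform $a$ and $e\sim\chi_d$, and output

$$(a,a'),\qquad a'=\langle a,s\rangle+\tilde p\bmod q,\qquad \tilde p=\Delta p+\Delta/2+e .$$

Note that $\Delta p<\tilde p<\Delta(p+1)$.

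Let $a_{ij}$ be bit $j$ of $a_i$, and define

$$\Psi(a)=\sum_{i,j}a_{ij}\,\big((-2^js_i)\bmod q\big)\in[0,dQq).$$

Then $\Psi(a)\equiv-\langle a,s\rangle\pmod q$. The residue $\langle a,s\rangle$ is uniform on a subgroup of $\mathbb Z_q$, so it lies in $[0,q/2)$ with probability at least $1/2$. Hence some integer $j(s)\in[0,dQ]$ satisfies

$$\Pr_a\big[\Psi(a)-qj(s)\in(-q/2,0]\big]\ge\frac1{2(dQ+1)}=\frac\kappa R .$$

Call the ciphertext *lucky* when this event occurs. Luck depends only on $a$ and $s$.

The integer $Z=a'+\Psi(a)-qj(s)$ is affine in the ciphertext bits and congruent to $\tilde p$ modulo $q$. For a lucky ciphertext, $Z\in(-q/2,q)$ and therefore $Z=\tilde p$. For integers $0\le p_1<p_2\le P$, define

$$H[p_1,p_2]=(Z-\Delta p_1)(\Delta p_2-Z).$$

If this is positive, then $Z\in(0,q/2)$, so again $Z=\tilde p$. Consequently,

$$H[p_1,p_2]>0\ \Longrightarrow\ p_1\le p<p_2,\quad\text{and the converse holds for lucky ciphertexts.}\tag{1}$$

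#### Step 2. A chain whose end is hidden

We call an element of $\{0,1\}^M$ a *block*.

**Lemma B.1.** *There is an efficient randomized procedure that reads bits $\ell_0,\dots,\ell_{K-1}$ in order and outputs a block $B_{k+1}$ after reading $\ell_k$, with the following properties.*

*(a) Given $\ell_0,\dots,\ell_{k-1}$ and $B_1,\dots,B_k$, the joint law of any $h$ bits of $B_{k+1},\dots,B_K$ is the same for all values of $\ell_k,\dots,\ell_{K-1}$.*

*(b) If $\ell$ has no $R$ consecutive zeros, then with probability at least $1-111e^{-\kappa}$ there is $k<K$ such that $\ell_k=1$, the blocks $B_1,\dots,B_k$ are nonzero, and all later blocks are zero.*

*Proof.* Write $\simeq$ for equality of signed measures on all functions of at most $h$ bits. We first construct a signed measure $\omega\simeq\delta_0$ supported on nonzero blocks, in the manner of [19].

Let $C_0=2000R^2$, and take the nodes $n_0=1$ and $n_j=C_0j^2$ for $1\le j\le h$. Let $\mathsf U_j$ be the uniform distribution on blocks of weight $n_j$. Put

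$$\omega=\sum_{j=0}^h\alpha_j\mathsf U_j,\qquad \alpha_j=\prod_{i\ne j}\frac{n_i}{n_i-n_j}.$$

The average of a function of $h$ bits over blocks of a given weight is a polynomial of degree at most $h$ in that weight. Lagrange interpolation at zero therefore gives $\omega\simeq\delta_0$. In particular, $\sum_j\alpha_j=1$. For $j\ge1$,

$$|\alpha_j|=\frac1{C_0j^2-1}\cdot\frac{2(h!)^2}{(h-j)!\,(h+j)!}\le\frac4{C_0j^2}.$$

Thus $\bar\alpha:=\sum_{j\ge1}|\alpha_j|\le7/C_0$ and $0<\alpha_0\le1+7/C_0$.

Define a probability measure $\nu$, a constant $\theta$, and a function $g$ on the support of $\nu$ by

$$\nu=\Big(1-\frac1R\Big)\mathsf U_0+\frac1R\sum_{j\ge1}\frac{|\alpha_j|}{\bar\alpha}\mathsf U_j,\qquad \theta=\frac R{R+1},\qquad g(B)=\frac{\omega(B)}{\theta\,\nu(B)} .$$

For blocks of weight one, $0<g\le e^{4/R}$. For the other blocks, $|g|\le14R/C_0\le1/(110R)$.

*The procedure.* Whenever the previous $R$ bits were treated as zeros, treat the current bit as one. Maintain a number $w$, initially $1$. On reading a bit $\ell$, modified in this way, put

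$$w'(B)=1+(1-\ell)\,w\,g(B).$$

Output $B$ and replace $w$ by $w'(B)$ with probability

$$\theta\,\nu(B)\,\frac{w'(B)+R}{w+R}.\tag{2}$$

With the remaining probability, stop and output zero blocks from now on.

The quantities (2) sum to $(R+(1-\ell)w)/(w+R)$, so stopping is possible only when $\ell=1$. After $i\le R$ consecutive zeros, induction and the bounds on $g$ give

$$0\le w\le(i+1)e^{4i/R}\le110R.$$

All probabilities are therefore nonnegative. They depend on $B$ only through its weight, so they can be sampled efficiently.

*Proof of (a).* Let $\mathsf I$ be the law of a sequence that, at each step, stops with probability $1-\theta$ and otherwise draws a block from $\nu$. Let $\mathsf J=\nu\otimes\mathsf I$, and let $\delta_{\mathbf 0}$ be the point mass at the zero sequence. Then $\theta(\delta_{\mathbf 0}+R\mathsf J)=R\,\mathsf I$.

We claim that, from state $w$ and for any future bits, the law of the remaining blocks is

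$$\simeq\ \frac{w\,\delta_{\mathbf 0}+R\,\mathsf J}{w+R}.$$

We use induction on the number of remaining blocks, the case of none being trivial. By (2) and the induction hypothesis, $(w+R)$ times this law is

$$\simeq\ \ell w\,\delta_{\mathbf 0}+\sum_B\theta\nu(B)\,\delta_B\otimes\big(w'(B)\delta_{\mathbf 0}+R\mathsf J\big)=\ell w\,\delta_{\mathbf 0}+R\mathsf J+(1-\ell)w\,\omega\otimes\delta_{\mathbf 0}.$$

Since $\omega\simeq\delta_0$, the claim follows. This proves (a) before stopping, and (a) is trivial afterwards.

*Proof of (b).* No bit is modified. The product of the probabilities (2) telescopes. The chance of not stopping within $K$ steps is therefore at most $\theta^K\cdot111R/(1+R)\le111e^{-\kappa}$. ∎

#### Step 3. The signals and the circuit

Draw independent uniform secrets $s_0,\dots,s_K$ once. Each example is generated independently as follows.

1. Draw a fair bit $\beta$ and set $B_0=(\beta,0,\dots,0)$.
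2. For $0\le k\le K$, draw a uniform $a_k\in\mathbb Z_q^d$, and let $\ell_k$ indicate its luck under $s_k$. Generate $B_1,\dots,B_K$ by Lemma B.1.
3. For each $k$, draw a tuple $\mathsf{key}_k$ of $m$ independent uniform seeds in $\{0,1\}^\kappa$.
4. Let $i(B_k)$ be the position of the first one in $B_k$, or $0$ if there is none. Using $a_k$ and $s_k$, encrypt the integer $i(B_k)2^{m\kappa}+\mathsf{key}_k$. Call the result $\mathsf{ct}_k$.
5. With $B_{-1}$ and $\mathsf{key}_{-1}$ equal to zero, put
$$\mathsf{box}_k=(B_k,B_{k-1},\mathsf{key}_{k-1})\oplus\bigoplus_{j=1}^mG(\mathsf{key}_{k,j}).$$

The circuit's input is $(\mathsf{ct}_k,\mathsf{box}_k)_{0\le k\le K}$.

Call the example *valid* if the conclusion of Lemma B.1(b) holds. In a valid example, $B_k\ne0$ implies $B_{k+1}\neq0$ or $\ell_k=1$. The luck bits are independent, so an example is invalid with probability at most

$$K(1-\kappa/R)^R+111e^{-\kappa}\le(K+111)e^{-\kappa}.$$

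Let $\mathsf{Open}$ be a Boolean circuit of fan-in two that recovers the contents of a box from the box and its key. It evaluates $G$ on each seed separately and then takes exclusive ors position by position.

Our circuit has a *unit* $(k,i)$ for each layer $k$ and each $i\in[M]$. Units are ordered by decreasing $k$, and then by increasing $i$. Unit $(k,i)$ has the following gates and intended values:

- a *flag*, equal to $B_{k,i}$;
- a *register*, equal to $B_{k,i}\cdot\mathsf{key}_k$;
- a copy of $\mathsf{Open}(\mathsf{key}_k,\mathsf{box}_k)$ in which every gate is multiplied by $B_{k,i}$.

A gate of the last kind is $\mathbf 1[\mathrm{op}(w_1,w_2)+\text{flag}-1>0]$, where the Boolean operation $\mathrm{op}$ is written as a quadratic polynomial.

The *predecessors* of $(k,i)$ are the units of layer $k+1$ and the units $(k,i')$ with $i'<i$. A predecessor with flag $f$ has wires with intended values $fB_{k,i}$ and $f\cdot\mathsf{key}_k$. Let $\Sigma_0$ be the sum of the former over all predecessors. Let $\Sigma_j$ be the corresponding sum for bit $j$ of the key.

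Let $H_0$ be the test (1) on $\mathsf{ct}_k$ for the range of plaintexts with leading part $i$. Let $H_j$ be the test for the subrange in which the first $j-1$ key bits equal those of the unit's own register and bit $j$ is one. The endpoints are affine in the register bits, so all these tests are quadratic. Let $\Lambda$ be an integer exceeding the absolute value of every test on binary arguments. Define

$$\text{flag}=\mathbf 1[H_0+\Lambda\Sigma_0>0],$$

$$\text{register}_j=\mathbf 1\big[H_j+\Lambda\Sigma_j-(2M+1)\Lambda(1-\text{flag})>0\big].$$

On a valid example, every gate takes its intended value. To see this, use induction along the circuit.

- If $B_{k,i}=0$, then $\Sigma_0=0$, and $H_0\le0$ by (1). The flag is zero, and so is the whole unit.
- If $B_{k,i}=1$, then no register bit intended to be zero becomes one. Its sum $\Sigma_j$ vanishes, and $H_j\le0$ by (1).
- If $B_{k,i}=1$ and some predecessor has flag one, the sums $\Sigma_j$ switch on the flag and all register bits intended to be one.
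- If $B_{k,i}=1$ and no predecessor has flag one, then $i=i(B_k)$ and $B_{k+1}=0$. Validity makes $\mathsf{ct}_k$ lucky, and the converse in (1) switches on these gates.

In particular, the flag of unit $(0,1)$ equals $\beta$.

Apply Lemma A.1 to obtain a program with $n_1=\mathrm{poly}(\kappa)$ variables, which we call the *core*. Its matrix does not depend on the secrets, and its costs have $\mathrm{poly}(\kappa)$ bits. Choose $\kappa$ maximal subject to $n_1\le\sigma$, so that $\kappa=\sigma^{\Theta(1)}$.

Finally, add $n-n_1$ variables of zero cost, each constrained to equal the flag of unit $(0,1)$. The new rows have one $+1$ and one $-1$, so the argument for total unimodularity is unchanged.

#### Step 4. What an observation reveals

The laws of $\epsilon_j$ and $1+\epsilon_j$ have total variation distance at most $1/(2\sigma)$, for both uniform and Gaussian noise. So $y_j$ can be generated by a procedure that consults $x_j^*$ with probability at most $1/(2\sigma)$ and otherwise draws from a fixed law. The decision to consult is independent of the example.

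At least $\kappa$ core variables are consulted with probability at most $(n_1/2\sigma)^\kappa\le2^{-\kappa}$. Outside this event, and for a valid example, $y$ can be generated from $\beta$ and the intended values of at most $4\kappa$ wires. Condition on these sets of wires in all $T$ rounds.

For each consulted gate, mark the block bit that is its unit's flag. Then mark at most one further object:

- If the gate is in a register or in an evaluation of $G$, mark the seed on which it depends.
- If the gate is in the exclusive-or stage at some position, consider the content of the box at that position. Mark it if it is a block bit. If it belongs to a seed of the next lower layer, mark that seed.

At most $h=8\kappa$ block bits and $4\kappa<m$ seeds are marked. In each layer, choose one unmarked seed and call it *hidden*. Define the *view* of the example to consist of the circuit's input, $\beta$, the marked block bits, and all seeds that are not hidden.

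The consulted values are efficiently computable from the view. This needs checking only in the exclusive-or stage. There the one missing pad bit is determined by the box, its content at that position, and the other $m-1$ pads.

#### Step 5. The views are indistinguishable from uninformative ones

For $0\le k\le K+1$, define an experiment $\mathcal H_k$ that generates $T$ views with two changes in every layer $k'\ge k$:

- $\mathsf{ct}_{k'}$ and $\mathsf{box}_{k'}$ are replaced by independent uniform strings;
- the procedure of Lemma B.1 is given $1$ in place of $\ell_{k'}$.

Thus $\mathcal H_{K+1}$ is the real experiment. We pass from $\mathcal H_{k+1}$ to $\mathcal H_k$ in three moves.

(i) *Give the procedure $1$ in place of $\ell_k$.* The blocks $B_0,\dots,B_k$ are generated without reading $\ell_k$. The remaining blocks enter the view only through at most $h$ marked bits, because all higher ciphertexts and boxes are already uniform. Condition on the secrets, the vectors $a_0,\dots,a_k$, the encryption errors, all seeds and $B_0,\dots,B_k$. By Lemma B.1(a), this move leaves the distribution of the views exactly unchanged.

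(ii) *Replace $\mathsf{ct}_k$ by a uniform string.* After (i), $a_k$ and $s_k$ are used only to form $\mathsf{ct}_k$. Given $T$ challenge samples for LWE, a distinguisher generates everything else and adds $\Delta p+\Delta/2$ to the last entry of each sample, where $p$ is that round's plaintext. The other secrets can be fixed by averaging and hardwired together with their integers $j(s)$. LWE samples give the experiment before the move, and uniform samples give the experiment after it.

(iii) *Replace $\mathsf{box}_k$ by a uniform string.* Now $\mathsf{ct}_k$ is uniform, and so is $\mathsf{box}_{k+1}$ if it exists. The hidden seed of layer $k$ therefore occurs only through its pad in $\mathsf{box}_k$. Applying the security of $G$ once per round replaces this pad by a uniform string, which makes the box uniform.

Choose $\gamma>0$ so small that $\sigma^\gamma=o(\kappa^{\varepsilon'})$. The learner must output its predictions, so $nT\le\exp(\sigma^\gamma)$. Simulating the learner and the examples, with sampling error at most $2^{-\kappa}$ per round, takes circuits of size $2^{o(\kappa^{\varepsilon'})}$. The distinguishing advantages of all the moves, together with the exceptional events of Steps 3 and 4, sum to at most

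$$T\,\mathrm{poly}(\kappa)\,2^{-\kappa^{\varepsilon'}}=o(1).$$

#### Step 6. The regret

Let $\hat\beta_t$ be the average of the learner's predictions for the $n-n_1$ added variables, clipped to $[0,1]$.

In $\mathcal H_0$, the bit $\beta_t$ is independent of the current signal and of all earlier views. Hence $\mathbb E(\hat\beta_t-\beta_t)^2\ge1/4$ in that experiment. A distinguisher can accept with probability $T^{-1}\sum_t(\hat\beta_t-\beta_t)^2$. By Step 5, this average has expectation at least $1/4-o(1)$ in the real experiment.

On a valid example, Jensen's inequality gives $\|\hat x_t-x_t^*\|^2\ge(n-n_1)(\hat\beta_t-\beta_t)^2$. Since $n_1\le\sigma\le n/10$, the regret averaged over the secrets is at least

$$\tfrac9{10}\,nT\,\big(\tfrac14-o(1)\big)\ge nT/5$$

for large $\sigma$. Some choice of secrets attains this bound. That choice fixes a cost vector and an i.i.d. signal distribution, and Lemma A.1 shows that Assumption 2.1 holds. ∎

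### B.5 Proof of Corollary 3.4.1

Take $\sigma=(\ln n)^{2/\gamma}$, so that $\exp(\sigma^\gamma)=n^{\ln n}$. A regret bound $\mathrm{poly}(n,\sigma)\,T^{1-\alpha}$ falls below $nT/5$ at some $T$ polynomial in $n$. For large $n$, a polynomial-time learner completes that many rounds in time less than $n^{\ln n}$. This contradicts Theorem 3.4. ∎
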